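# How Much Reward Error Can Policy Gradient Tolerate? Implicit Pessimism and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient is routinely run on inaccurate rewards, with early stopping as a defense against reward hacking. We determine how much error this procedure tolerates for softmax policies with orthonormal features. For a single input, unregularized policy gradient is *implicitly pessimistic*. If the proxy reward has $L^p$ error $\epsilon$ under the initial policy, a simple stopping rule gives regret $O(\epsilon C^{1/p})$ against every output of initial probability at least $1/C$. This is optimal among all algorithms, and no choice of KL penalty attains it. The guarantee extends to sampled gradients and to architectures with nearly orthonormal tangent features. With two or more inputs, the best common stopping time has worst-case regret $\Theta(\min\{1,C/\sqrt{\log(1/\epsilon)}\})$, even though the inputs share no parameters. This rate follows from a tight growth law: in time $T$, policy gradient can multiply a probability by $T^{\Theta(\log T)}$ and no more. Stopping each input separately restores the optimal rate.

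## 1 Introduction

Language models are usually trained against a proxy for the reward their designers care about. Reward models misjudge some responses, and verifiers accept some wrong ones. Given enough time, the policy may find these errors, after which its ground truth reward falls while its proxy reward rises [2]. The usual remedies are a KL penalty and early stopping.

The known optimal guarantees, however, belong to algorithms designed to be *pessimistic*, meaning that they distrust outputs the initial policy rarely produces [3, 4, 5]. For policy gradient itself, Shang et al. [1] showed that particular errors can be harmful, benign, or beneficial. Their main result is that the policy is attracted to likely outputs of mediocre quality and can stall there. Two basic questions remained. How accurate must a proxy be for policy gradient to find a good policy? And, as they ask, how do errors interact across inputs?

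We answer both questions in the orthonormal-feature model of their main theorem, for arbitrary rewards, initial policies, and numbers of outputs (Section 3). Our main finding is that **the attraction to mediocre outputs is an optimal defense against reward hacking**. At every moment, policy gradient ranks outputs by a lower confidence bound on their reward. It cannot multiply any probability by $2C$ until it has matched the proxy reward of every output of initial probability at least $1/C$.

The degree of pessimism is set by an internal clock, which can run exponentially faster on one input than on another. One input can therefore be hacked before a second is learned. We determine the cost of this mismatch up to constants. The table summarizes the rates, each capped at a constant.

| Method | Worst-case regret |
|---|---|
| Best possible algorithm | $\Theta(\epsilon C^{1/p})$ |
| Policy gradient, one input, stopped early | $\Theta(\epsilon C^{1/p})$ |
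| KL-regularized optimum, best coefficient | $\Omega(\log C/\log(1/\epsilon))$ |
| Policy gradient, several inputs, best common stopping time | $\Theta(C/\sqrt{\log(1/\epsilon)})$ |
| Policy gradient, each input stopped separately | $\Theta(\epsilon C^{1/p})$ |

We then apply the theory to stopping rules (Section 4) and to reward model evaluation (Section 5).

## 2 Preliminaries

### 2.1 Learning From a Proxy Reward

Inputs $x$ are uniform on a finite set, and each has finitely many outputs $y$. Training starts from a policy $\pi_0$, and outputs of zero initial probability are discarded. The proxy and ground truth rewards $r_P,r_G$ take values in $[-1,1]$. Their expectations under a policy $\pi$ are $V_P(\pi)$ and $V_G(\pi)$. For $1\le p<\infty$, the proxy has *error at most $\epsilon$* if
$$\mathbb E_{x,\ y\sim\pi_0(\cdot|x)}\,|r_P(x,y)-r_G(x,y)|^p\le\epsilon^p .$$

### 2.2 Measuring Tolerance to Errors

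An output is *$C$-covered* if $\pi_0(y|x)\ge1/C$. We assume that every input has one, and define
$$\mathrm{Reg}_C(\pi):=\mathbb E_x\Big[\max_{y\ C\text{-covered}}r_G(x,y)\Big]-V_G(\pi),\qquad \mathrm{Amp}(\pi):=\max_{x,y}\frac{\pi(y|x)}{\pi_0(y|x)} .$$
We call these the *regret* and the *amplification*. By Jensen's inequality,
$$|V_P(\pi)-V_G(\pi)|\le\epsilon\,\mathrm{Amp}(\pi)^{1/p}.\tag{1}$$
Suppose that on each input, the proxy reward of $\pi$ is at least that of every $C$-covered output minus $\gamma$. Applying (1) to $\pi$ and to the best covered choices gives
$$\mathrm{Reg}_C(\pi)\le\gamma+\epsilon\big(C^{1/p}+\mathrm{Amp}(\pi)^{1/p}\big).\tag{2}$$

## 3 Tolerance to Reward Errors: One Input, Rare Outputs, and Several Inputs

### 3.1 Technical Setting

**Policy parameterization.** Until Section 3.4 there is one input, with output set $\mathcal Y$, and
$$\pi_\theta(y)=\frac{\pi_0(y)e^{\langle\phi(y),\theta\rangle}}{Z(\theta)},\qquad Z(\theta)=\sum_z\pi_0(z)e^{\langle\phi(z),\theta\rangle}.$$
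Features are orthonormal unless stated otherwise. An output may represent a class of responses sharing one feature vector. Its rewards are then class averages under $\pi_0$, and averaging does not increase the error.

**Optimization.** As in [1], we study gradient flow. With $\theta_0=0$ and $\pi_t:=\pi_{\theta_t}$,
$$\dot\theta_t=\sum_y\pi_t(y)\big(r_P(y)-V_P(\pi_t)\big)\phi(y).\tag{3}$$
The *clock* of the flow is $s(t):=\int_0^t d\tau/Z(\theta_\tau)$.

**Limitations.** Orthonormal features and exact gradients are idealizations. Theorem 3 relaxes each, and Appendix A identifies exactly which feature geometries are pessimistic.

### 3.2 Policy Gradient Is Optimally Pessimistic

**Theorem 1.** *For every $\pi_0$, $r_P$, and $t>0$, the clock $s=s(t)$ satisfies $s\ge\frac12\log(1+2t)$ and*
$$V_P(\pi_t)-\frac{\mathrm{Amp}(\pi_t)}{2s}\ \ge\ \max_y\Big[r_P(y)-\frac1{s\,\pi_0(y)}\Big].\tag{4}$$
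*Moreover, $\pi_t$ orders the outputs exactly as the bracketed score does.*

*Proof sketch (full proof in Appendix B.2).* Let $\ell_y$ be the change in the logit of $y$. In clock time, the dynamics of $e^{-\ell_y}$ can be integrated. Averaging the solution under $\pi_t$ expresses the reward gained through $\sum_y(e^{\ell_y}-1)$. The logit changes sum to zero, so this equals $\sum_y(e^{\ell_y}-1-\ell_y)$. Every term is now nonnegative, and the reward gained bounds the amplification of each output separately. ∎

An error budget $\epsilon$ gives the lower confidence bound $r_G(y)\ge r_P(y)-\epsilon\,\pi_0(y)^{-1/p}$. The score in (4) is this bound with $p=1$ and $\epsilon=1/s$. A concavity argument (Appendix B.2) extends the correspondence to every $p$.

> **Which outputs attract the policy.** An output is most likely at some time $t>0$ if and only if it maximizes the lower confidence bound for some $\epsilon>0$ and $p\ge1$.

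Inequality (4) also suggests a stopping rule that requires neither $\epsilon$ nor $p$.

**Theorem 2.** *Let $\tau$ be the first time that $\mathrm{Amp}(\pi_t)=2C$, or $T$ if that comes earlier.*

*(a) For every instance with error at most $\epsilon$,*
$$\mathrm{Reg}_C(\pi_\tau)\le3\epsilon C^{1/p}+\frac{2C}{\log(1+2T)}.$$
*The last term is absent if $\tau<T$.*

*(b) For integer $C\ge2$, every algorithm that sees only $\pi_0$ and $r_P$ has expected regret at least $\frac12\min\{1,\epsilon C^{1/p}\}$ on some such instance.*

*(c) For $C\ge4$ and $\epsilon\le\frac12$, there is such an instance on which every KL-regularized optimum $\pi\propto\pi_0e^{r_P/\beta}$, $\beta>0$, has regret at least $\frac14\min\big\{1,\frac{\log(C/2)}{p\log(2/\epsilon)}\big\}$.*

The proof is in Appendix B.3. Parts (b) and (c) are versions of known lower bounds [3, 4, 6], included for comparison. Part (c) shows that the stopping rule alone does not explain part (a). The policies in (c) form the trajectory of natural policy gradient, and on that instance no point of the trajectory comes close to the optimal rate.

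Training may last exponentially long, so one might expect small perturbations to destroy the guarantee. In fact, polynomially small perturbations are harmless.

**Theorem 3 (abridged version of Theorem 6).** *Early stopping gives regret at most $5\epsilon C^{1/p}+\gamma$ in each of the following cases, regardless of $|\mathcal Y|$.*

*(a) Gradient flow is run on any smooth architecture whose tangent kernel is entrywise within $\mathrm{poly}(\gamma/C)$ of the identity on a ball of radius $\mathrm{poly}(C/\gamma)$.*

*(b) REINFORCE or RLOO is run with orthonormal features and learning rate $\mathrm{poly}(\gamma\delta/C)$. The bound then holds with probability $1-\delta$.*

Part (a) includes random features of dimension $\mathrm{poly}(C/\gamma)\log|\mathcal Y|$. The phenomenon therefore does not require a parameter for every output.

### 3.3 The Threshold for Benign Errors on Rare Outputs

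Proposition 2 of [1] shows that errors on a set of initial probability $e^{-\Theta(T)}$ barely affect training up to time $T$. For orthonormal features, the true threshold is quasi-polynomial. Let $\pi_t^G$ denote the flow trained on $r_G$.

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that the following hold for all large $T$. Let $\mathcal E$ be a set outside which $r_P=r_G$.*

*(a) For every instance and $t\le T$,*
$$\mathrm{Amp}(\pi_t)\le e^{c_1\log^2T},\qquad \mathrm{TV}(\pi_t,\pi_t^G)\le e^{c_1\log^2T}\,\pi_0(\mathcal E).$$

*(b) Some instance has $\pi_0(\mathcal E)\le e^{-c_2\log^2T}$, yet $\pi_T(\mathcal E)\ge\frac34$ and $\mathrm{TV}(\pi_T,\pi_T^G)\ge\frac14$.*

*Proof sketch (full proof in Appendix B.5).* A very rare output receives almost no gradient, so it gains probability only when $Z$ falls. This requires lowering the leading logits, and other outputs must absorb the decrease. Each further polynomial drop in $Z$ requires a constant factor more absorbing outputs. Only $O(T)$ logits can move appreciably, so there are $O(\log T)$ drops. A ladder of rewards whose levels double in size attains the bound. ∎

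### 3.4 Errors Interact Across Inputs Through the Stopping Time

Now let features be orthonormal over all input-output pairs. After rescaling time by the number of inputs, each input follows its own copy of (3). Define
$$\mathcal R(C,\epsilon):=\sup\ \inf_{t\ge0}\ \mathrm{Reg}_C(\pi_t),$$
where the supremum is over all instances with error at most $\epsilon$. The stopping time may thus use full knowledge of the ground truth.

**Theorem 5.** *Fix $p$. For all sufficiently small $\epsilon$ and all $C\ge4$,*
$$\mathcal R(C,\epsilon)=\Theta\Big(\min\Big\{1,\frac{C}{\sqrt{\log(1/\epsilon)}}\Big\}\Big),$$
*with constants depending only on $p$. Two inputs suffice for the lower bound.*

*Proof sketch (full proof in Appendix B.6).* At time $T$, the optimization error is $O(C/\log T)$ by Theorem 1. By Theorem 4, reward errors stay negligible until $\log^2T$ is of order $\log(1/\epsilon)$. For the lower bound, one input stalls at a mediocre output while the other climbs the ladder. ∎

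One might hope to synchronize inputs by normalizing their gradients. For example, the large-group limit of GRPO [15] divides by the reward standard deviation. No rule of this kind restores a polynomial rate.

**Proposition 1.** *Multiply each input's gradient by $\omega(\pi_t(\cdot|x),r_P(x,\cdot))$, where $\omega$ is positive and continuous in the policy for each nonconstant reward. For $C\ge4$ and small $\epsilon$, some two-input instance with error at most $\epsilon$ has regret $\Omega(\min\{1,C/\log(1/\epsilon)\})$ at all times. Its ground truth optimal outputs are $C$-covered.*

The proof (Appendix B.6) uses the fact that a good output suppressed by training looks exactly like a rare, wrongly rewarded output.

## 4 Application I: When Should Training Stop?

The rule in Theorem 2 escapes Proposition 1 because it remembers the initial policy.

**Corollary 1.** *(a) With any number of inputs, freezing each at its own time $\tau$ gives regret at most $3\epsilon C^{1/p}+2C/\log(1+2T)$.*

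*(b) Consider an autoregressive policy on sequences of length $H$, with one logit per prefix and next token. Process the proper prefixes $w$ with $\pi_0(w)\ge1/C$ from longest to shortest. At each, run gradient flow on its logits for the expected proxy reward given $w$. Stop when the next-token amplification reaches $2C\pi_0(w)$, or at time $T$. The resulting regret is at most $3\epsilon C^{1/p}+2CH/\log(1+2T)$.*

The backward order is that of dynamic policy gradient [16]. The cost of reward error does not grow with $H$. See Appendix B.7 for the proof.

## 5 Application II: What Can Reward Model Evaluation Certify?

Ranking accuracy can be a poor predictor of performance after training [1, 18]. Our results give a setting where it is a valid certificate.

Following [17], replace a reward $r$ by its quantile
$$\bar r(y):=\Pr_{z\sim\pi_0}[r(z)<r(y)]+\tfrac12\Pr_{z\sim\pi_0}[r(z)=r(y)].$$
Let $\mathrm{Acc}$ be the probability that $r_P$ and $r_G$ compare two independent draws from $\pi_0$ identically, ties included. The triangle inequality gives $\mathbb E_{\pi_0}|\bar r_P-\bar r_G|\le1-\mathrm{Acc}$. Train on $\bar r_P$ and stop each input separately. By Corollary 1, the ground truth win rate against $\pi_0$ is at least that of the best covered outputs minus $3C(1-\mathrm{Acc})$, up to a term vanishing as $T\to\infty$.

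A common stopping time permits no comparable certificate. For small $\rho$, the construction in Theorem 5 has regret $\Omega(\rho)$ at all times, although the proxy is exact outside a set of probability $e^{-\Omega(C^2/\rho^2)}$. A benchmark drawn from $\pi_0$ needs $e^{\Omega(C^2/\rho^2)}$ examples to distinguish this proxy from a perfect one.

## 6 Related Work

**Reward hacking and pessimism.** Low reward error need not imply low regret, even under KL regularization [6, 7]. Explicit pessimism repairs this [4, 5]. For $p=2$, Huang et al. [3] identify the optimal rate $\epsilon\sqrt C$, attain it by $\chi^2$ regularization, and show that Best-of-$N$ attains it up to logarithms under uniform coverage. Their guarantees also cover randomized comparators. To our knowledge, Theorem 2 is the first to obtain the optimal rate from unregularized policy gradient.

**Attraction to mediocre outputs.** Standard convergence rates depend on the smallest probability that the optimal output receives during training [9]. Mei et al. [8] and Shang et al. [1] showed how attraction to a suboptimal output slows training. Wang et al. [10] proved a delay of $\Omega(\pi_0(y_\star)^{-(|\mathcal Y|-1)})$ in reaching the optimal output $y_\star$. Huang et al. [11] proved that coverage can collapse exponentially. Our Lemma 4 uses an instance of the same kind as [1, 11], and we do not claim the exponential delay as new. These works measure the cost of the attraction, whereas we show what it protects against.

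**Techniques.** Conservation of the logit sum is standard. Barzdukas et al. [12] use the substitution $e^{-\ell_y}$ to study competition among equally rewarded behaviors. Our main additions are the inequality in Lemma 1, including its stability under perturbation, and the matching bounds in Lemmas 2 and 3.

## 7 Conclusion

On one input, the bias that makes policy gradient slow also makes it optimally robust to reward errors. Across inputs, that robustness is lost because the inputs need different stopping times. Regret $\rho$ then requires error $e^{-\Theta(C^2/\rho^2)}$ in the worst case, whereas separate stopping needs only error of order $\rho/C^{1/p}$.

### 7.1 Limitations and Future Work

**Scope.** We compete with covered outputs or classes of outputs, rather than with all randomized policies of bounded amplification. Reaching optimization error $\gamma$ can take time exponential in $C/\gamma$, which Lemma 4 shows to be unavoidable for this flow.

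**Practical models.** We have run no experiments, and language model features may be far from orthogonal. It remains open how much pessimism survives strong feature sharing or adaptive optimizers.

## Appendix A: Detailed Statement and the Role of Feature Geometry

**Theorem 6 (detailed version of Theorem 3).** *Let $C\ge1$ and $\gamma,\delta\in(0,1]$, and let the error be at most $\epsilon$.*

*(a) Let $\pi_\theta=\mathrm{softmax}(f_\theta)$ with $f$ twice continuously differentiable, and let $\pi_0=\pi_{\theta_0}$. Suppose that whenever $\|\theta-\theta_0\|\le10^4C^2/\gamma^2$,*
$$\big|\langle\nabla f_\theta(y),\nabla f_\theta(z)\rangle-\mathbb 1[y=z]\big|\le\mu:=10^{-6}\gamma^4/C^3\quad\text{for all }y,z.$$
*Stop gradient flow when the amplification reaches $4C$, or at time $e^{20C/\gamma}$. The regret is at most $5\epsilon C^{1/p}+\gamma$.*

*(b) With orthonormal features, let $\theta_{k+1}=\theta_k+\eta\sum_y\xi_{k,y}\phi(y)$, where $0<\eta\le10^{-6}\delta\gamma^4/C^2$. Assume that $\sum_y\xi_{k,y}=0$, that $\|\xi_k\|_1\le2$, and that conditionally on the past,*
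$$\mathbb E\,\xi_{k,y}=\pi_k(y)\big(r_P(y)-V_P(\pi_k)\big),\qquad\mathbb E|\xi_{k,y}|\le2\pi_k(y).$$
*Stop at the first $k$ with $\mathrm{Amp}(\pi_k)\ge3C$ or $\eta\sum_{j<k}1/Z(\theta_j)\ge4C/\gamma$. With probability at least $1-\delta$, the algorithm stops and its regret is at most $5\epsilon C^{1/p}+\gamma$.*

By standard concentration, independent random unit features of dimension $O(\mu^{-2}\log|\mathcal Y|)$ satisfy (a) with high probability. The conditions in (b) hold for REINFORCE [13], where $\xi=r_P(Y)(\mathbf e_Y-\pi)$ with $Y\sim\pi$. They also hold for RLOO [14], where $\xi=\frac1G\sum_{g=1}^G(r_P(Y_g)-b_g)\mathbf e_{Y_g}$ and $b_g$ is the mean reward of the other samples.

For fixed features, can the slack $\gamma$ be made arbitrarily small? Call a feature map *pessimistic* if there is a function $g$ with the following property. For every $\pi_0$ (of any support), reward $r_P$, $C$-covered $y$, and $\gamma>0$, some time satisfies both $V_P(\pi_t)\ge r_P(y)-\gamma$ and $\mathrm{Amp}(\pi_t)\le g(C)$.

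**Theorem 7.** *A collection of at least three distinct feature vectors is pessimistic if and only if there are $k_y>0$ with*
$$\|\phi(y)-\phi(z)\|^2=k_y+k_z\quad\text{for all }y\ne z.$$
*That is, the features must be isometric to nonzero orthogonal vectors. One may then take $g(C)=2C\max_yk_y/\min_yk_y$.*

## Appendix B: Deferred Proofs

### B.1 Notation and the Integrated Dynamics

Write $r=r_P$ and $V=V_P$. Along any gradient flow, $V$ is nondecreasing. For orthonormal features, put $\ell_y=\langle\phi(y),\theta\rangle$ and $a_y=1/\pi_0(y)$. Then $\dot\ell_y=\pi(y)(r(y)-V)$, so
$$\sum_y\ell_y=0,\qquad|\dot\ell_y|\le2\pi(y).\tag{5}$$
Since $\pi(y)e^{-\ell_y}=\pi_0(y)/Z$, we have $\frac{d}{ds}e^{-\ell_y}=-\pi_0(y)(r(y)-V)$. Let $\lambda:=\int_0^sV\,ds$, so that $|\lambda|\le s$. Integration gives
$$u_y:=a_ye^{-\ell_y}=a_y-s\,r(y)+\lambda,\qquad\pi(y)=\frac1{Zu_y},\qquad Z=\sum_y\frac1{u_y},\qquad t=\int_0^sZ\,ds.\tag{6}$$

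### B.2 Proof of Theorem 1

We prove a version of (4) that allows (6) to hold only approximately.

**Lemma 1.** *Let $\ell\in\mathbb R^{\mathcal Y}$ sum to zero, and let $|\lambda|\le s$. Set $Z=\sum_z\pi_0(z)e^{\ell_z}$, $q(z)=\pi_0(z)e^{\ell_z}/Z$, and*
$$m_z=e^{-\ell_z}-1+\pi_0(z)(s\,r(z)-\lambda).$$
*If $\|m\|_2$ and $|\sum_zm_z|$ are at most $\kappa\le\frac14$, then for every $y$,*
$$(\tfrac12-\kappa^2)\,\mathrm{Amp}(q)\le(1+\kappa)a_y+s\big(V(q)-r(y)+2\kappa\big).\tag{7}$$

*Proof.* Let $b_z=s\,r(z)-\lambda$ and $R_z=e^{\ell_z}/Z$. Then $|b_z|\le2s$ and $\max_zR_z=\mathrm{Amp}(q)$. Multiplying the definition of $m_z$ by $R_z$ gives
$$R_z-1/Z=q(z)b_z-R_zm_z.\tag{8}$$
Summing over $z$ and using $\sum_z\ell_z=0$,
$$\frac1Z\sum_z(e^{\ell_z}-1-\ell_z)=sV(q)-\lambda-\sum_zR_zm_z .$$
Each summand on the left is nonnegative and at least $e^{\ell_z}/2-\log2$. Keeping the one with the largest $\ell_z$ shows that the left side is at least $\mathrm{Amp}(q)/2-(\log2)/Z$.

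Multiplying (8) by $m_z$ and summing gives
$$\sum_zR_zm_z=\frac1Z\sum_zm_z+\sum_zq(z)b_zm_z-\sum_zR_zm_z^2\ \ge\ -\frac\kappa Z-2s\kappa-\kappa^2\mathrm{Amp}(q).$$
Since $\log2+\kappa<1$, we obtain
$$(\tfrac12-\kappa^2)\,\mathrm{Amp}(q)\le1/Z+sV(q)-\lambda+2s\kappa .$$
Finally, $q(y)\le1$ gives $1/Z\le a_ye^{-\ell_y}=(1+m_y)a_y-s\,r(y)+\lambda$. ∎

Along the flow $m=0$ by (6), and (7) with $\kappa=0$ is (4). The claim about the ordering also follows from (6). For the clock, (5) and (6) give
$$\max_y\ell_y\le\sum_y(-\ell_y)_+\le\sum_y(e^{-\ell_y}-1)_+\le2s .$$
Hence $Z\le e^{2s}$ and $t\le(e^{2s}-1)/2$. ∎

It remains to justify the statement about attracting outputs. A most likely output maximizes the confidence bound with $p=1$ and $\epsilon=1/s$. Conversely, let $y$ maximize $r(y)-\psi(a_y)$, where $\psi(a)=\epsilon a^{1/p}$. By concavity, $r(z)-r(y)\le\psi'(a_y)(a_z-a_y)$ for all $z$. So $y$ is most likely when $s=1/\psi'(a_y)$, a value that the clock attains.

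### B.3 Proof of Theorem 2

(a) Let $y$ be $C$-covered. If $\mathrm{Amp}(\pi_\tau)=2C$, then (4) gives $V(\pi_\tau)\ge r(y)$. Otherwise $\tau=T$, and (4) gives $V(\pi_T)\ge r(y)-2C/\log(1+2T)$. In both cases the amplification is at most $2C$, so (2) applies.

(b) Take $\pi_0$ uniform on $C$ outputs and $r_P=0$. The algorithm gives some output expected probability at most $\frac12$. Let $r_G$ equal $\min\{1,\epsilon C^{1/p}\}$ there and zero elsewhere.

(c) Set $\delta=(\epsilon/2)^p$ and $\Delta=\frac12\min\{1,\log(C/2)/\log(1/\delta)\}$. Take three outputs with
$$\pi_0=(1/C,\ 1-1/C-\delta,\ \delta),\qquad r_P=(\Delta,0,1),\qquad r_G=(\Delta,0,-1).$$
The error is $\epsilon$. If $1/\beta\le2\log(1/\delta)$, the first output has weight $e^{\Delta/\beta}/C\le\frac12$, which is at most that of the second. Otherwise $\delta e^{1/\beta}\ge e^{\Delta/\beta}$, so the third outweighs the first. In both cases the first has probability at most $\frac12$, and the regret is at least $\Delta/2$. ∎

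### B.4 Proof of Theorem 6

Set $\kappa=\gamma/8$ and $S=4C/\gamma\ge4$, and write $v_y=e^{-\ell_y}$. Under the hypotheses of Lemma 1, inequality (7) implies that for every $C$-covered $y$,
$$\mathrm{Amp}(q)\ge3C\ \text{ or }\ s\ge S\quad\Longrightarrow\quad V(q)\ge r(y)-3\gamma/4.\tag{9}$$

**Part (a).** Define $\ell_y(t)=\int_0^t\pi(y)(r(y)-V(\pi))\,dt$, which sums to zero over $y$. Define $Z$ and $q$ from $\ell$, let $s=\int dt/Z$ and $\lambda=\int V(\pi)\,ds$, and define $m$ as in Lemma 1. Let $\Lambda=\int\|\dot\ell\|_1dt$.

Consider the initial interval on which $s\le S$ and $\Lambda\le105S^2$. Since $\dot\theta=\sum_y\dot\ell_y\nabla f_\theta(y)$, the parameters stay within distance $2\Lambda$ of $\theta_0$, and hence inside the assumed ball. Moreover,
$$|f_{\theta_t}(y)-f_{\theta_0}(y)-\ell_y|\le\mu\Lambda .$$
It follows that $|\pi(y)/q(y)-1|\le420\mu S^2\le\kappa/(2S)$. Now
$$\frac{dv_y}{ds}=-\pi_0(y)\big(r(y)-V(\pi)\big)\frac{\pi(y)}{q(y)} .$$
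Therefore $\|m\|_1\le\kappa$ and $|dv_y/ds|\le4\pi_0(y)$. In particular, $|\ell_y|\le\sum_z(v_z-1)_+\le4S$.

Next we bound $\Lambda$. If $\pi_0(y)\le1/(8S)$, then $v_y\ge\frac12$, so $\ell_y$ has total variation at most $8S\pi_0(y)$. There are at most $8S$ other outputs. Because $V$ is nondecreasing, each $\dot\ell_y$ changes sign at most once, so each of these has total variation at most $12S$. Thus $\Lambda\le8S+96S^2<105S^2$.

The interval therefore lasts until $s=S$. Since $Z\le e^{4S}$, this happens before time $e^{5S}=e^{20C/\gamma}$. Throughout the interval, $|V(\pi)-V(q)|\le\gamma/64$, and $\mathrm{Amp}(\pi)=4C$ implies $\mathrm{Amp}(q)\ge3C$. If training stops inside the interval, (9) gives $V(\pi)\ge r(y)-\gamma$. If it stops later, apply (9) at $s=S$ and use the monotonicity of $V$. Conclude by (2).

**Part (b).** Let $s_k=\eta\sum_{j<k}1/Z_j$ and $\lambda_k=\eta\sum_{j<k}V(\pi_j)/Z_j$. Define $m_k$ as in Lemma 1, so that $m_0=0$. We use the Hilbert norm
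$$\|w\|_*^2=\|w\|_2^2+\Big(\sum_yw_y\Big)^2\le2\|w\|_1^2 .$$
Let $\sigma$ be the first $k$ with $s_k\ge S$ or $\|m_k\|_*>\kappa$. For $k<\sigma$ we have $v_y\le1+\kappa+2S\le3S$, and so $1/Z=\sum_y\pi(y)v_y\le3S$. Hence $s_k\le2S$ for all $k\le\sigma$.

Write $m_{k+1}-m_k=N_k+B_k$, where
$$N_{k,y}=-\eta v_y(\xi_{k,y}-\mathbb E\,\xi_{k,y}),\qquad 0\le B_{k,y}=v_y(e^{-\eta\xi_{k,y}}-1+\eta\xi_{k,y})\le\eta^2v_y\xi_{k,y}^2 .$$
The $N_k$ are martingale differences. For $k<\sigma$, conditionally on the past,
$$\mathbb E\|N_k\|_*^2\le2\eta^2\,\mathbb E\Big(\sum_yv_y|\xi_{k,y}|\Big)^2\le2\eta^2\cdot6S\cdot\frac2Z=24S\eta\,(s_{k+1}-s_k),$$
$$\mathbb E\|B_k\|_*\le4\sqrt2\,\eta^2/Z\le6\eta\,(s_{k+1}-s_k).$$
Doob's and Markov's inequalities, each at level $\kappa/2$, give
$$\Pr\Big[\sup_{k\le\sigma}\|m_k\|_*>\kappa\Big]\le\frac{192S^2\eta}{\kappa^2}+\frac{24S\eta}\kappa\le\delta .$$

For $k<\sigma$, the nonnegative numbers $v_y-1+\ell_y$ sum to at most $\kappa+2S$. So $\ell_y\le3S$ and $Z\le e^{3S}$, which makes $\sigma$ finite. Outside the bad event we have $s_\sigma\ge S$, so the algorithm stops by step $\sigma$ and (9) applies. One step multiplies a probability by at most $e^{2\eta}$, so the final amplification is at most $4C$. Conclude by (2). ∎

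### B.5 Proof of Theorem 4

**Lemma 2.** *For $T\ge4$, let $N=\lceil2T\rceil$, $L=\log(4T(N+3))$, and $D_T=L(1+\log(LN))=O(\log^2T)$. Every trajectory that starts at $\ell=0$ and satisfies (5) has $Z\ge e^{-D_T}$ and $\mathrm{Amp}(\pi_t)\le4Te^{D_T}$ on $[0,T]$.*

*Proof.* For a set $B$, the weight $W=\sum_{y\in B}\pi_0(y)e^{\ell_y}$ satisfies $\dot W\le2W^2/Z$. Suppose that $Z\ge\zeta$ up to a time $t\le T$ and that $\pi_0(B)\le\zeta/(4T)$. Integration gives $W\le2\pi_0(B)$ up to time $t$, and hence
$$\pi_t(B)\le\frac{2\pi_0(B)}\zeta\le\frac1{2T},\qquad\Big|\sum_{y\in B}\ell_y(t)\Big|\le1.\tag{10}$$

Write $\min_{[0,T]}Z=e^{-D}$. Apply (10) to each single output with $\pi_0(y)\le e^{-D}/(4T)$, and use $\pi_t(y)\le1$ for the others. This gives $\mathrm{Amp}(\pi_t)\le4Te^D$. It remains to prove $D\le D_T$, and we may assume $D>L$.

Let $\mathcal H$ contain the $N$ initially most likely outputs, or all outputs if there are fewer. Since $\|\ell\|_1\le2T$, at most $N$ outputs have $\ell_y<-1$ when $Z$ is minimal. Therefore $\pi_0(\mathcal H^c)\le e^{1-D}$.

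For $h\in[L,D]$, define
$$\mathcal H_h=\{y\in\mathcal H:\pi_0(y)>e^{-h}\},\qquad F(h)=\sum_{y\in\mathcal H}(h+\log\pi_0(y))_+ .$$
Put $\zeta=e^{L-h}\in[e^{-D},1]$. The complement of $\mathcal H_h$ has initial mass at most $(N+3)e^{-h}=\zeta/(4T)$. At the first time that $Z=\zeta$, (5) and (10) give $\sum_{y\in\mathcal H_h}\ell_y\ge-1$. At that time every output satisfies $\log\pi_0(y)+\ell_y\le L-h$. Summing over $\mathcal H_h$ yields
$$F(h)-1\le L\,|\mathcal H_h|.\tag{11}$$

Since $\pi_0(\mathcal H_L)\ge\frac12$, some output in $\mathcal H$ has initial probability at least $1/(2N)$. Thus $F(L)\ge\log(2T)\ge2$. The function $F$ is piecewise linear with $F'(h)=|\mathcal H_h|$, so integrating (11) gives $F(D)-1\ge e^{(D-L)/L}$. On the other hand, (11) gives $F(D)-1\le LN$. Hence $D\le D_T$. ∎

**Part (a).** Lemma 2 bounds the amplification. It also shows that the clock is at most $\bar S:=Te^{D_T}$ up to time $T$. Put $\varrho=16\bar S\pi_0(\mathcal E)$. We show that $\mathrm{TV}(\pi_t,\pi_t^G)\le5T\varrho$, and we may assume $\varrho\le1$.

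Mark the ground truth flow with primes, and first compare the flows at equal clock values $s\le\bar S$. For $y\in\mathcal E$, (6) gives $|\ell_y|,|\ell'_y|\le4s\pi_0(y)$. For $y\notin\mathcal E$, it gives $e^{-\ell_y}-e^{-\ell'_y}=\pi_0(y)(\lambda-\lambda')$, so the differences $\ell_y-\ell'_y$ share one sign. Both vectors sum to zero, and therefore $\|\ell-\ell'\|_1\le\varrho$.

It follows that $Z'/Z\in[e^{-\varrho},e^\varrho]$. By (6), the times $t\le T$ and $t'$ at which the flows reach the same clock value differ by at most $2\varrho T$. Since $\|\dot\ell'\|_1\le2$, the logits at equal times differ by at most $\varrho(1+4T)$ in $\ell_1$ norm. This distance bounds the total variation between the softmax policies.

For part (b), we use the following instance.

**Lemma 3 (ladder).** *Let $J\ge8$ be an integer and $Q=2^J$. For $j=0,\dots,J$, let level $j$ contain $2^j$ outputs, each with reward $j/J$ and initial probability $1/a_j$. Here $a_j=\nu Q^j$, and $\nu\in[1,2]$ normalizes. Let $U$ be the union of the levels $j>J/2$. Then $\pi_0(U)\le2^{-J^2/4}$, while $\pi_t(U)\ge\frac34$ for all $t\ge Q^8$.*

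*Proof.* There are fewer than $2Q$ outputs, so $\pi_0(U)\le2Q^{1-J/2}\le2^{-J^2/4}$.

Consider any $s>0$ at which $V<1-1/J$. Let $\bar V=\lambda/s\in[0,V]$ and $j=\lfloor J\bar V\rfloor\le J-2$. By (6), an output in level $i$ has $u_i=a_i+s(\bar V-i/J)$. Positivity of $u_{j+2}$ gives $s\le Ja_{j+2}$.

Levels $i>j$ have $\ell_i>0$. Levels $i\le j$ have
$$0\le-\ell_i\le\log(1+JQ^{j+2-i})\le(j+3-i)\log Q .$$
By conservation of the logit sum,
$$\sum_{i>j}2^i\ell_i\le\sum_{i\le j}2^i(j+3-i)\log Q\le8\cdot2^j\log Q .$$
So $e^{\ell_i}\le Q^4$ for every $i$, and $Z\le Q^4$. In addition, $s/u_i$ is at most $J$ for $i<j$, at most $JQ^2$ for $i=j$, and at most $JQ^5$ for $i>j$. Hence $Z\le2JQ^6/s$.

Use the first bound on $Z$ for $s\le1$ and the second for $1\le s\le Ja_J$. The total time spent with $V<1-1/J$ is then at most
$$Q^4+2JQ^6\log(Ja_J)\le Q^4+2J^3Q^6<Q^8 .$$
Afterwards $1-1/J\le V\le\frac12+\frac12\pi_t(U)$, so $\pi_t(U)\ge\frac34$. ∎

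**Part (b).** Take $J=\lfloor\frac18\log_2T\rfloor$ and $\mathcal E=U$, and let $r_G=-1$ on $U$. By monotonicity of $V_G$ along its own flow,
$$-\pi_0(U)\le V_G(\pi_T^G)\le\tfrac12-\tfrac32\pi_T^G(U).$$
Thus $\pi_T^G(U)\le\frac12$, whereas $\pi_T(U)\ge\frac34$. ∎

### B.6 Proofs of Theorem 5 and Proposition 1

**Lemma 4 (trap).** *Let $S$ exceed a sufficiently large absolute constant, let $4\le C\le S/2$, and put $\Delta=(C-2)/S$. Give $y_\star$ probability $1/C$ and reward $\Delta$. Give $y_{\rm med}$ probability $\frac12$ and reward $0$. Split the remaining probability equally among $n=\lceil S\rceil$ outputs of reward $-1$. Then:*

*(i) $\pi(y_\star)\le\pi(y_{\rm med})$ exactly when $s\le S$.*

*(ii) The clock takes time at least $e^{S/40}$ to reach $S$.*

*(iii) At $s=S/2$, we have $\pi(y_\star)\le e^{-S/40}$ and $\pi(y_{\rm med})\ge\frac13$.*

*Proof.* By (6), $u_\star-u_{\rm med}=C-2-s\Delta$, which proves (i). Each remaining output has $a_{\rm bad}\le4n$ and $u_{\rm bad}=a_{\rm bad}+s-2+u_{\rm med}$. Conservation says that $\prod_yu_y/a_y=1$. So for $S/2\le s\le S$,
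$$u_{\rm med}^2\le u_{\rm med}u_\star\le2C\Big(1+\frac{s-2}{4n}\Big)^{-n}\le Se^{-(s-2)/8}\le e^{-S/20}.$$
Integrating $Z\ge1/u_{\rm med}$ over this range proves (ii).

At $s=S/2$, the weight $1/u_{\rm med}$ is at least $e^{S/40}$. The weight $1/u_\star$ is at most $1$, as is the total weight of the remaining outputs. This proves (iii). ∎

**Upper bound in Theorem 5.** Choose $T$ with $c_1\log^2T=\frac12\log(1/\epsilon)$. Theorems 1 and 4 apply to every input, so (2) gives
$$\mathrm{Reg}_C(\pi_T)\le\frac{2C}{\log(1+2T)}+\epsilon C+\sqrt\epsilon=O\Big(\frac C{\sqrt{\log(1/\epsilon)}}\Big).$$
The regret is also always at most $2$.

**Lower bound in Theorem 5.** Let $J=\lceil2\sqrt{p\log_2(2/\epsilon)}\rceil$ and $S=400J$. Replace $C$ by $\min\{C,S/2\}$, which can only decrease the regret. It suffices to prove regret at least $\Delta/8$, where $\Delta=(C-2)/S\ge C/(2S)$.

The first input is the trap, with $r_G=r_P$. The second is the ladder with proxy rewards multiplied by $\Delta/4$. On it, $r_G=-1$ on $U$ and $r_G=r_P$ elsewhere. The error is at most $2\pi_0(U)^{1/p}\le\epsilon$. We compare with $y_\star$ and with the level-zero output, which are covered and have ground truth rewards $\Delta$ and $0$.

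For $t\le e^{S/40}$, Lemma 4 shows that the first input has ground truth value at most $\Delta/2$. The second has value at most $\Delta/8$. The average regret is therefore at least $3\Delta/16$.

Scaling the rewards slows the ladder by the factor $4/\Delta\le2S$, and $2S\cdot2^{8J}\le e^{10J}=e^{S/40}$. So for $t\ge e^{S/40}$, Lemma 3 shows that the second input has value at most $-\frac12$. The first has nonnegative regret, so the average regret is at least $\frac14$. ∎

**Proof of Proposition 1.** Let $S=40p\log(2/\epsilon)$, and again replace $C$ by $\min\{C,S/2\}$. Let $\Gamma(s)$ be the policy of the trap at clock value $s$.

The first input is the trap, with $r_G=r_P$. The second has the same proxy but starts from $\Gamma(S/2)$. Its ground truth differs from the proxy only in that $r_G(y_\star)=-1$. By Lemma 4(iii), the error is at most $\epsilon$, and the second input's optimal output $y_{\rm med}$ is covered.

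The policy dynamics are autonomous, so both inputs move along $\Gamma$. Their positions $s_1,s_2$ solve the same scalar equation, whose right side is continuous and positive. Hence $s_2>s_1$ at all times. If $s_1\le S$, the first input has regret at least $\Delta/2$. Otherwise $s_2>S$, so the second input has $\pi(y_{\rm med})\le\frac12$ and regret at least $\frac12$. Both regrets are nonnegative, so their average is at least $\Delta/4$. ∎

### B.7 Proof of Corollary 1

For (a), the proof of Theorem 2(a) bounds the proxy gap and the amplification on each input. Apply (2).

For (b), let $V(w)$ be the final expected proxy reward given prefix $w$. Training at $w$ is a single-input problem in which token $b$ has reward $V(wb)$. If $\pi_0(wb)\ge1/C$, then $b$ is $C\pi_0(w)$-covered in that problem. Hence $V(w)\ge V(wb)-2C/\log(1+2T)$. Summing along a covered sequence bounds the proxy gap by $2CH/\log(1+2T)$.

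For an arbitrary sequence, let $w$ be its longest trained prefix. The likelihood ratio of $w$ is at most $1/\pi_0(w)$. That of the next token is at most $2C\pi_0(w)$, and all later ratios equal one. So the amplification is at most $2C$, and (2) applies. ∎

### B.8 Proof of Theorem 7

Since $\sum_w\pi(w)(r(w)-V)=0$, for any reference output $o$,
$$\frac d{dt}\log\frac{\pi(y)}{\pi(z)}=\sum_w\pi(w)(r(w)-V)\,\langle\phi(y)-\phi(z),\phi(w)-\phi(o)\rangle.\tag{12}$$
The policy dynamics thus depend only on the distances between features.

**Sufficiency.** We may take the features orthogonal with squared norms $k_y$. Then $\sum_y\ell_y/k_y=0$ and $e^{-\ell_y}=1-k_y\pi_0(y)(s\,r(y)-\lambda)$. As in Lemma 1,
$$\frac1Z\sum_z\frac{e^{\ell_z}-1-\ell_z}{k_z}=sV-\lambda,\qquad\frac1{k_yZ}\le\frac{a_y}{k_y}-s\,r(y)+\lambda .$$
Adding these gives
$$\frac{\mathrm{Amp}(\pi)}{2\max k}\le\frac{a_y}{\min k}+s\,(V-r(y)).$$
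The clock tends to infinity, since a bounded clock would bound every $\ell_y$ below, hence above, and so would bound $Z$. Stop when the amplification reaches $g(C)$ or when $s=C/(\gamma\min k)$.

**Necessity.** For distinct outputs, write $\alpha(y;z,w)=\langle\phi(z)-\phi(y),\phi(w)-\phi(y)\rangle$. Given distinct $y,h,o$, abbreviate $\alpha_y=\alpha(y;h,o)$ and $\alpha_h=\alpha(h;y,o)$. Then $\alpha_y+\alpha_h=\|\phi(y)-\phi(h)\|^2>0$. Let $\rho=\pi(h)/\pi(y)$.

*Step 1: every $\alpha$ is positive.* Suppose $\alpha_y\le0$, so that $\alpha_h>0$. Give $(y,h,o)$ probabilities $(\frac12,\delta,\frac12-\delta)$ and rewards $(1,1,0)$. By (12),
$$\frac d{dt}\log\rho=\pi(o)\big(\alpha_h\pi(h)-\alpha_y\pi(y)\big)\ge\alpha_h\pi(o)\pi(h).$$
Thus $\pi(h)=V\rho/(1+\rho)$ is nondecreasing. Also $\int_0^\infty\pi(o)\,dt=\infty$. Otherwise $\|\dot\theta\|=O(\pi(o))$ would be integrable, so $\theta$ would converge and $\pi(o)$ would stay bounded away from zero.

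It follows that $\rho\to\infty$, so $\pi(h)\ge\frac14$ after some time $t_0$. For $\gamma<1-V(\pi_{t_0})$, reaching $V\ge1-\gamma$ forces amplification at least $1/(4\delta)$. Letting $\delta\to0$ with $C=2$ contradicts pessimism.

*Step 2: for distinct $y,h,o,b$, the number $c=\langle\phi(h)-\phi(y),\phi(o)-\phi(b)\rangle$ is zero.* Otherwise, after swapping $o$ and $b$ if necessary, $c>0$. Give $(y,h,o,b)$ probabilities $(\beta,\delta,\frac12,\frac12-\beta-\delta)$ and rewards $(\Delta,\Delta,0,-1)$, where $\delta<\beta\le\frac18$ and $\Delta\ge0$. By (12),
$$\frac d{dt}\log\rho=c\,\pi(b)(1+V)+(\Delta-V)\big(\alpha_h\pi(h)-\alpha_y\pi(y)\big).$$
Once $\rho$ exceeds $\bar\rho:=\max\{1,\alpha_y/\alpha_h\}$, it stays above that value.

Take $\Delta=0$, so that $V=-\pi(b)\ge-\frac12$, and suppose that $\rho\le\bar\rho$ forever. Let $\chi=\pi(y)/\pi(o)\ge\pi(y)$. By (12), for a constant $M$ depending only on the features,
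$$\frac d{dt}\log\chi\le\pi(b)\big(M\chi-\tfrac12\alpha(o;y,b)\big).$$
Fix $\beta$, independently of $\delta$, so that $2\beta M<\frac12\alpha(o;y,b)$ and $2\beta\alpha_y\le c/4$. Then $\chi\le2\beta$ at all times, and $\frac d{dt}\log\rho\ge c\,\pi(b)/4$. As in Step 1, $\int_0^\infty\pi(b)\,dt=\infty$, which contradicts $\rho\le\bar\rho$.

Hence $\rho>\bar\rho$ and $V<0$ at some time $t_0$. By continuous dependence, both inequalities hold at $t_0$ for some $\Delta>0$. For that reward, any time with $V\ge\Delta/2$ comes after $t_0$. At such a time $\pi(h)+\pi(y)\ge\frac12$ and $\pi(h)\ge\pi(y)$, so the amplification is at least $1/(4\delta)$. Letting $\delta\to0$ with $C=1/\beta$ contradicts pessimism.

*Step 3.* By Step 2, $\alpha(y;z,w)$ is unchanged when $z$ or $w$ is replaced by a fourth output. It therefore equals a number $k_y$, which is positive by Step 1. Finally, $\|\phi(y)-\phi(z)\|^2=\alpha(y;z,w)+\alpha(z;y,w)=k_y+k_z$. ∎
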